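# Watermarks Beyond the Birthday Bound via Diverse and Nondeterministic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shang (2025) draw watermark noise from a probabilistic automaton, and propose generation diversity and nondeterminism as its advantages. We ask how much unconditional security these two resources provide. The *lifetime* of a key is the number of responses it can produce before they become statistically distinguishable from unwatermarked text.

With $\lambda$ states, their scheme has lifetime $O(\sqrt\lambda)$ despite its exponential diversity. We show that the optimal lifetime of a sparse automaton retaining a fraction $R$ of the entropy has exponent exactly
$$\min\Big\{1,\ \frac1{2(1-R)}\Big\}.$$
At every constant entropy level, we construct a stateless, edit-robust watermark with lifetime $\lambda/\operatorname{polylog}\lambda$ and the same detection complexity as theirs. Finally, nondeterminism squares the lifetime: the best exponent is $1$ for deterministic automata and $2$ for nondeterministic ones. No result uses a hardness assumption.

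## 1 Introduction

A deployed watermark uses one key for many responses. The cyclic key of Kuditipudi et al. (2024) preserves the model's distribution until a key position is reused. With $\lambda$ positions, this happens within about $\sqrt\lambda$ responses. Since detection scans the key, its cost is quadratic in the number of responses to be protected.

Wang and Shang (2025) replace the cycle with a probabilistic automaton (PA). Their scheme, WEPA, walks around a ring with random steps in $\{1,\dots,d\}$, so it has $\lambda d^n$ trajectories of length $n$. They also propose nondeterministic automata as a route to undetectability. However, the noisy parities behind their construction can already be generated deterministically (Kearns et al., 1994). This leaves a natural question: *does diversity or nondeterminism make a key last longer?*

Both can, and we quantify by how much:

- **The graph matters.** WEPA stays at the birthday bound for every degree and bitwidth (Theorem 2). We replace its rule $s\mapsto s+a$ by $s\mapsto ds+a$ and attenuate the noise. The resulting lifetime is nearly linear in $\lambda$ (Theorem 3).
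- **Diversity has an exact value.** For sparse automata, the optimal exponent rises from $1/2$ at zero diversity to $1$ when half the entropy is retained, and then stays constant (Theorem 4).
- **Nondeterminism gives a quadratic gain.** A robust watermark with $\lambda$ states can last for $\lambda^{2-\delta}$ responses. Deterministic automata stop at about $\lambda$, and all automata stop at about $\lambda^2$ (Theorem 5).

## 2 Related work

**Watermarking and key reuse.** The closest unconditional guarantee is that of Kuditipudi et al. (2024), who protect $t$ responses when $\lambda\gg nt^2$. Wu et al. (2024) study the bias caused by key collisions. Li et al. (2026) measure diversity by retained entropy, as we do, and trade it against detection power.

Pseudorandom codes give robust watermarks that are undetectable for any polynomial number of queries, under computational assumptions (Christ & Gunn, 2024; Golowich & Moitra, 2024; Christ et al., 2025). Our guarantees instead cover unbounded adversaries with a query budget. To our knowledge, Theorem 3 is the first stateless, edit-robust scheme in this setting with response length logarithmic, and detection time nearly linear, in the budget.

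**Security beyond the birthday bound.** Summing table entries is a classical way to pass this bound (Aiello & Venkatesan, 1996; Bellare et al., 1999). Summing two watermark keys, however, gives a product automaton with quadratically many states. We use the $\chi^2$ method of Dai et al. (2017), and the acyclic-graph argument from perfect hashing (Czech et al., 1992).

**Automata and trellis codes.** Our sparse automata are random trellis codes (Viterbi, 1967), analyzed for secrecy under reuse. Our upper bounds build on two known ideas. An automaton can be learned from about as many samples as it has parameters (Abe & Warmuth, 1992), and it passes at most $\log\lambda$ bits from past to future (Sharan et al., 2018).

## 3 Preliminaries

We write $\log$ for the base-2 logarithm and $U$ for a uniform distribution. KL divergence and mutual information are in nats. Responses have $n$ tokens from a vocabulary $\mathcal V$, padded to even size.

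**Definition 1 (PA scheme).** The key specifies a PA with at most $\lambda$ states. For each token, the PA makes one transition and emits noise. A public decoder chooses the token from this noise, the model's next-token distribution and fresh randomness. Each response is an independent run from the initial distribution. The *degree* $\Delta$ is the largest number of successors of a state. The PA is *deterministic* if it has one initial state and each state has at most two transitions, with distinct symbols.

**Definition 2 (Lifetime).** An unbounded adversary adaptively chooses $t$ models and receives one response from each. The responses are either all watermarked with one random key or all unwatermarked. Let $\operatorname{Adv}(t)$ be the largest possible difference between its acceptance probabilities in the two cases. The *lifetime* $T$ is the largest $t$ with $\operatorname{Adv}(t)\le1/2$.

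**Definition 3 (Spread).** Let $\varphi:\mathcal V\to\{\pm1\}$ be a uniformly random balanced function. The *spread* of a distribution $p$ is
$$\theta(p)=1-\mathbb E\Big|\sum_y p(y)\varphi(y)\Big|.$$
The spread of a response is the average spread of its $n$ next-token distributions.

Distinct values of $\varphi$ are negatively correlated, so $\theta(p)\ge1-\|p\|_2\ge(1-\max_y p(y))/2$. This is our measure of the model's entropy level. A uniform model has spread $1$.

**Definition 4 (Robust watermark).** A scheme is *robust at spread $\theta$* if, for some constants $\gamma,c>0$:

1. every fixed text is accepted with probability at most $e^{-cn}$;
2. for every fixed model, the following has probability at most $e^{-cn}$: the response has spread at least $\theta$, and some text within $\gamma n$ edits of it is rejected.

The edits may therefore depend on the key.

## 4 Constructing long-lived watermarks

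### 4.1 From signs to tokens

A *sign automaton* is a keyed PA whose states record the position and whose transitions emit signs. Let $\mathcal C\subseteq\{\pm1\}^n$ be its set of possible outputs. We add independent balanced functions $\varphi_1,\dots,\varphi_n$ to the key and fix a strength $\rho\in(0,1]$.

To generate a response, run the automaton to obtain $c\in\mathcal C$. Set $\xi_i=c_i\nu_i$, where the $\nu_i$ are fresh independent signs of mean $\rho$. The noise at position $i$ is $v=\xi_i\varphi_i$. Given the model's distribution $p$, output $y$ with probability
$$p(y)\Big(1+\frac{v(y)-m}{1+|m|}\Big),\qquad m=\sum_z p(z)v(z).\tag{1}$$
This is the bit embedding of Christ and Gunn (2024), applied to a partition of $\mathcal V$.

Detection follows the generalized Levenshtein distance of Wang and Shang. An alignment of $c\in\mathcal C$ with a text $y'$ earns $c_i\varphi_i(y'_j)$ for each matched pair $(i,j)$. It pays $\kappa\ge1$ for each unmatched position on either side. The detector accepts if $|y'|\le2n$ and some alignment scores at least $\tau n$. Dynamic programming takes $O(n)$ time per transition of the automaton.

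Let $I(\tau)=\max_\mu(\mu\tau-\ln\cosh\mu)$. Then $I(\tau)\ge\tau^2/2$, and $I(\tau)\to\ln2$ as $\tau\to1$.

**Lemma 1.** *$\operatorname{Adv}(t)$ is at most the total variation distance from uniform of the $t$ strings $\xi$, with the key hidden.*

*Suppose also that $0<\tau<\rho\theta$ and $|\mathcal C|\le e^{(I(\tau)-2\delta)n}$, where $\delta>0$. Put $\kappa=\max\{1,\tau^{-1}\ln(3/\delta)\}$ and $\epsilon=(\rho\theta-\tau)/2$. Then the scheme is robust at spread $\theta$ with $\gamma=\epsilon/(\kappa+1)$. Its two error probabilities are at most $e^{-\delta n}$ and $e^{-\epsilon^2n/2}$.*

In particular, if $\rho=1$ and $|\mathcal C|\le2^{Rn}$ for a constant $R<1$, the scheme is robust at some constant spread below $1$.

### 4.2 From the ring to the de Bruijn graph

A *ring scheme* starts uniformly in $\mathbb Z_\lambda$ and takes uniform steps in $\{1,\dots,d\}$. When the model is a fair coin on two tokens $\pm1$, state $s$ outputs a sign of mean $m_s$. Over the key, the $m_s$ are i.i.d. and symmetric, with $\mathbb E m_s^2=\rho^2>0$. WEPA with bitwidth $b$ and fair tie-breaking is a ring scheme with $\rho^2=1-2^{-b}$.

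**Theorem 2.** *For fixed $d$ and $\rho$, there is a constant $C$ such that every ring scheme with $n\ge C\log^2\lambda$ has lifetime $O(\sqrt\lambda)$.*

Two walks that meet on a ring stay close and keep sharing states. We use a graph on which they quickly separate.

Let $W$ be a power of $d$, and divide the response into $L=\lceil n/B\rceil$ blocks of length $B$. A *walk* is a sequence of vertices $(i,s_i)\in[L]\times\mathbb Z_W$, where $s_1$ is uniform and
$$s_{i+1}=d\,s_i+a_i\pmod W,\qquad a_i\text{ uniform in }\{0,\dots,d-1\}.$$
The key gives each vertex an independent uniform label in $\{\pm1\}^B$. The automaton emits the labels along its walk, truncated to length $n$. It has at most $nW+1$ states and degree $d$, and $|\mathcal C|\le Wd^{n/B}$. We take the largest $W$ with $nW+1\le\lambda$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\theta\in(0,1]$ and $C\theta^{-4}\log\lambda\le n\le\sqrt\lambda/C$. With $d=8$ and suitable $B,\rho$, the scheme above is robust at spread $\theta$ with $\gamma=\Omega(\theta^4/\log(2/\theta))$. Its detection time is $O(\lambda n)$, and*
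$$\operatorname{Adv}(t)\le C\,t\,n^{3/2}/\lambda.$$

The reason is a gap between two signal strengths. The detector compares a response with a clean label, and gains order $B\rho^2\theta^2$ nats per block. An adversary comparing two noisy copies gains only order $B\rho^4$. We choose the branching entropy $\ln d$ to lie between these quantities.

## 5 Optimal lifetime of PA-based watermarking schemes

In this section $\lambda\to\infty$, $n=\omega(\log\lambda)$ and $n=\lambda^{o(1)}$. We take $|\mathcal V|=2$, although the constructions keep their lifetime and robustness over any vocabulary. The *exponent* of a scheme is $\liminf\log T/\log\lambda$. All upper bounds also hold for the limit superior.

**Diversity.** We measure diversity by the entropy that remains once the key is fixed.

**Definition 5 (Diversity).** A scheme has *diversity at most $R$* if, for every key, its response to the fair-coin model has entropy at most $Rn$ bits.

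Let $\alpha(R)$ be the supremum of the exponents of such schemes with degree $\lambda^{o(1)}$. Let $\alpha^*(R)$ be the supremum with no restriction on the degree.

**Theorem 4.** *For every $R\in(0,1)$,*
$$\alpha(R)=\min\Big\{1,\frac1{2(1-R)}\Big\}.$$
*This value is approached by robust watermarks of constant degree. For $R\le1/2$, we also have $\alpha^*(R)=\alpha(R)$.*

Our constructions have at most $2^{Rn}$ possible responses. The theorem therefore also holds when diversity counts outputs, as it does for Wang and Shang.

**Nondeterminism.** A nondeterministic automaton can choose its next $\log\lambda$ output bits in one transition, while it still remembers the previous $\log\lambda$. That transition can consult a secret table with $\lambda^2$ entries. Almost all of this capacity can be turned into lifetime.

**Theorem 5.**

1. *If a scheme has completeness and soundness errors at most $1/40$ on the fair-coin model, then $T=O(\lambda\Delta\log(n\lambda))$. This is $O(\lambda\log\lambda)$ for deterministic automata and $O(\lambda^2\log\lambda)$ in general.*
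2. *For every $\delta>0$, there is a deterministic scheme with $T\ge\lambda^{1-\delta}$ and a nondeterministic scheme with $T\ge\lambda^{2-\delta}$. Both are robust at some constant spread below $1$.*
3. *For every $R\in(0,1)$,*
$$\frac{3+R}{6-4R}\le\alpha^*(R)\le\frac4{3-R}.$$
*In particular, $\alpha^*(R)=2-\Theta(1-R)$.*

All proofs are in Appendix B.

## 6 Conclusion

Counting an automaton's trajectories does not determine how long its key lasts. On a ring, diversity leaves the birthday bound in place. On a de Bruijn graph, it achieves the best exponent available to a sparse automaton. Passing from a linear to a quadratic lifetime requires dense nondeterministic transitions.

## References

- N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 1992.
- W. Aiello and R. Venkatesan. Foiling birthday attacks in length-doubling transformations. EUROCRYPT, 1996.
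- M. Bellare, O. Goldreich and H. Krawczyk. Stateless evaluation of pseudorandom functions: security beyond the birthday barrier. CRYPTO, 1999.
- M. Christ and S. Gunn. Pseudorandom error-correcting codes. CRYPTO, 2024.
- M. Christ, N. Golowich, S. Gunn, A. Moitra and D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918, 2025.
- Z. Czech, G. Havas and B. Majewski. An optimal algorithm for generating minimal perfect hash functions. *Information Processing Letters*, 1992.
- W. Dai, V. T. Hoang and S. Tessaro. Information-theoretic indistinguishability via the chi-squared method. CRYPTO, 2017.
- N. Golowich and A. Moitra. Edit distance robust watermarks via indexing pseudorandom codes. arXiv:2406.02633, 2024.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. STOC, 1994.
- R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang. Robust distortion-free watermarks for language models. *TMLR*, 2024.
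- X. Li et al. textGrain: entropy-calibrated watermarking for language model text. arXiv:2612.12290, 2026.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. STOC, 2018.
- A. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 1967.
- Y. Wang and J. Shang. Watermarks for language models via probabilistic automata. arXiv:2512.10185, 2025.
- Y. Wu et al. Distortion-free watermarks are not truly distortion-free under watermark key collisions. arXiv preprint, 2024.

## A Limitations

The results are asymptotic. The constants in Theorem 3 are large, and we report no experiments. The nearly quadratic lifetime requires spread close to $1$. The attacks in Theorem 5 are not computationally efficient. For $R>1/2$, we bound $\alpha^*(R)$ but do not determine it.

## B Proof of technical results

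### B.1 Proof of Lemma 1

**Undetectability.** Replacing $v$ by $-v$ negates the correction term in (1). Independent uniform signs $\xi_i$ therefore give exactly the unwatermarked process, even for adaptively chosen models. The first claim follows by data processing.

**Soundness.** Fix $\mathcal C$ and a text of length at most $2n$. For each codeword and alignment, the matched terms are independent uniform signs. An alignment is determined by its unmatched positions. Take $\mu=\operatorname{artanh}\tau\ge\tau$. The exponential Markov inequality bounds the acceptance probability by
$$|\mathcal C|\,e^{-\mu\tau n}(\cosh\mu)^n(1+e^{-\mu\kappa})^{3n}\le e^{-\delta n}.$$

**Robustness.** Condition on $c$ and on all randomness used before position $i$. This fixes the model's distribution $p_i$. The function $v=c_i\nu_i\varphi_i$ is a uniform balanced function independent of $\nu_i$. By (1), $\mathbb E[v(y_i)\mid v]=m+1-|m|$. Hence $c_i\varphi_i(y_i)=\nu_iv(y_i)$ has conditional mean $\rho\theta(p_i)$.

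By Azuma–Hoeffding, except with probability $e^{-\epsilon^2n/2}$, a response of spread at least $\theta$ scores at least $(\tau+\epsilon)n$. Each edit lowers the best score by at most $\kappa+1$. ∎

### B.2 Proof of Theorem 2

We use block majorities, which Christ and Gunn (2024) use against random deletions. Query the fair-coin model. For an odd $K=\Theta(\log\lambda)$, divide the first $K^2$ tokens into $K$ blocks of length $K$. The *fingerprint* of a response is its vector of block majorities.

Put $c=\rho^2/(11d)$. The adversary accepts if two fingerprints have inner product at least $cK/2$. Without a watermark, this has probability at most $t^2e^{-c^2K/8}$.

Consider two walks with the same start. For large $\lambda$, neither completes a lap in $K^2$ steps. By Chebyshev's inequality, at each of these steps a walk is within $dK$ of its mean position with probability at least $3/4$.

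Fix a block, and let $f(s)$ be the probability that a walk visits $s$ during it. Some interval of at most $3dK$ states then has $\sum f(s)\ge3K/4$. By Cauchy–Schwarz, the expected number of states shared by the two walks in this block is
$$\sum_sf(s)^2\ge\frac{3K}{16d}.$$

Condition on the walks, and suppose they share $N$ states in the block. Each output block is uniform. Outputs at a shared state have correlation $\rho^2$, and different states are independent. Majority is symmetric, so every term in the Fourier expansion of the correlation of the two majorities is nonnegative. Its degree-one coefficients are at least $(2K)^{-1/2}$, so this correlation is at least $\rho^2N/(2K)$.

The normalized inner product of the fingerprints thus has mean at least $c$. Since it is at most $1$, it is at least $c/2$ with probability at least $c/2$.

Divide the ring into $J=\lceil6/c\rceil$ nearly equal arcs. Let $t=C'\sqrt\lambda$, with $C'$ large in terms of $J$. With probability at least $0.95$, the first half of every arc contains the common start of two walks. These pairs remain in their own arcs for $K^2$ steps, so they succeed independently. Some pair succeeds with probability at least $1-e^{-3}$. A large enough constant in $K$ makes the false acceptance probability $o(1)$. ∎

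### B.3 Proof of Theorem 3

We first bound the overlap between de Bruijn walks. A *layer* is a set $\{i\}\times\mathbb Z_W$.

**Lemma 6.** *Let $d\ge8$ and $tL\le W/d$. Let $X$ be the union of at most $t$ independent walks, and let $A$ be a fixed set with at most one vertex in each layer. For every $m\ge1$,*
$$\mathbb E\binom{|A\cap X|}{m}\le\frac{t|A|}W\Big(\frac3d\Big)^{m-1}.$$

*Proof.* Take a union bound over vertices $v_1,\dots,v_m\in A$ in increasing layers, and over the choice of a walk to visit each one. The probability of these visits is a product of $m$ factors. The factor for $v_k$ is $1/W$ if its walk has not been chosen before. It is at most $1/W+d^{-g}$ if that walk was last chosen $g$ layers earlier.

The first factor sums to at most $t|A|/W$. Now fix the first $k-1$ choices and sum over the next. The terms $1/W$ contribute at most $tL/W\le1/d$. For the other terms, write $g=g_1+g_2$, where $g_1\ge1$ is the layer distance from $v_{k-1}$ to $v_k$ and $g_2\ge0$. The pair $(g_1,g_2)$ determines both the vertex and the walk. These terms therefore contribute at most $d/(d-1)^2\le2/d$. ∎

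For a single walk $\omega$ and $0\le z\le1$, the binomial theorem gives
$$\mathbb E(1+z)^{|A\cap\omega|}\le1+2z|A|/W.\tag{2}$$

Let $\xi^1,\dots,\xi^t$ be random strings, and let $\mathcal H_j$ be any information that determines the first $j-1$ of them. Pinsker's inequality, the chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$2\,\mathrm{TV}\big((\xi^1,\dots,\xi^t),U\big)^2\le\sum_{j=1}^t\mathbb E\,\chi^2\big(\operatorname{Law}(\xi^j\mid\mathcal H_j)\,\big\|\,U\big).\tag{3}$$

Now take $d=8$, $\rho=\theta/12$ and $B=\lfloor1/(3\rho^4)\rfloor$. The hypotheses give $W=\Theta(\lambda/n)$ and $L\le W/8$.

**Undetectability.** We may assume $t\le W/8$, since the claimed bound is trivial otherwise. We analyze the strings before truncation.

Let $\mathcal H_j$ contain the earlier walks and their noisy strings, but not the labels. Given $\mathcal H_j$, the label bits are independent. Write $m(v,b)$ for the posterior mean of bit $b$ at vertex $v$. Relative to $U$, the next string has density
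$$x\mapsto\mathbb E_\omega\prod_{i,b}\big(1+\rho\,m(\omega_i,b)\,x_{i,b}\big).$$
Hence, for two independent walks $\omega,\omega'$,
$$1+\chi^2=\mathbb E_{\omega,\omega'}\prod_{i,b}\big(1+\rho^2m(\omega_i,b)\,m(\omega'_i,b)\big).$$

Condition only on the earlier walks, and let $k_v$ count their visits to $v$. The variables $m(v,b)$ are then independent with mean zero. One noisy copy of a bit carries at most $\rho^2$ nats about it, so $k_v$ copies carry at most $k_v\rho^2$. Pinsker's inequality gives $\mathbb E\,m(v,b)^2\le2k_v\rho^2$.

A layer with $\omega_i\ne\omega_i'$ therefore contributes an expected factor of $1$. A common vertex $v$ contributes at most $(1+2k_v\rho^4)^B\le2^{k_v}$. Apply (2) to each earlier walk, with $A=\omega\cap\omega'$ and $z=1$. This gives
$$1+\mathbb E\chi^2\le\mathbb E\exp\big(2t|\omega\cap\omega'|/W\big).$$
Apply (2) once more, with $A=\omega'$ and $z=e^{2t/W}-1\le4t/W$. We obtain $\mathbb E\chi^2\le8tL/W^2$. By (3) and Lemma 1,
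$$\operatorname{Adv}(t)\le2t\sqrt L/W=O(tn^{3/2}/\lambda).$$

**Soundness and robustness.** We have $B\ge1/(4\rho^4)$ and $n\ge\rho^{-4}\ln\lambda$. Thus
$$\ln|\mathcal C|\le\ln\lambda+(n/B)\ln8\le10\rho^4n.$$
Set $\tau=\rho\theta/2=6\rho^2$, so that $I(\tau)\ge18\rho^4$. Lemma 1 applies with $\delta=4\rho^4$ and $\epsilon=3\rho^2$, and gives the stated $\gamma$. There are $O(\lambda)$ transitions, so detection takes $O(\lambda n)$ time. ∎

### B.4 Proof of Theorem 4

**Construction.** Fix a positive rational $R_0<R$. Use the de Bruijn automaton with $\rho=1$ and $d=2^k$, where $k/B=R_0$ and $B$ is a large constant. For large $\lambda$, we have $|\mathcal C|\le2^{Rn}$, so the scheme is robust. On the fair-coin model, (1) gives $\varphi_i(y_i)=c_i$. The diversity is therefore at most $R$.

Assume $tL\le W/d$, and put $\ell=\lceil\log W/(B-k)\rceil$. Call a walk *bad* if it meets the union $X$ of the earlier walks in more than $\ell$ vertices. Replace the output of each bad walk by a fresh uniform string. By Lemma 6 with $m=\ell+1$, this changes the joint distribution by at most $(t^2L/W)(3/d)^\ell$ in total variation.

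Apply (3) to the modified strings. This time, let $\mathcal H_j$ also contain the labels on $X$. Given $\mathcal H_j$ and a good next walk, the output equals the known labels on $X$ and is uniform elsewhere. Given a bad next walk, it is uniform.

Consider the inner product of these densities for two walks $\omega,\omega'$, averaged over the labels. It equals $1$ if either walk is bad. Otherwise it equals $2^{BY}$, where $Y=|\omega\cap\omega'\cap X|\le\ell$. Use Lemma 6 once to count the $m$-subsets of $\omega\cap\omega'$, and once to bound the probability that such a subset lies in $X$. This gives
$$\Pr[Y\ge m]\le\frac{tLm}{W^2}\Big(\frac3d\Big)^{2(m-1)}.$$
Since $\mathbb E\chi^2\le\sum_{m=1}^\ell2^{Bm}\Pr[Y\ge m]$, we conclude that
$$\operatorname{Adv}(t)\le\frac{t^2L}W\Big(\frac3d\Big)^\ell+\frac{t\ell\sqrt{L2^B}}W\max\Big\{1,\frac{9\cdot2^B}{d^2}\Big\}^{\ell/2}.$$

Let $\epsilon=\log3/(B-k)$ and $a=\min\{1,1/(2(1-R_0))\}$. The right side is at most
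$$t^2W^{-1/(1-R_0)+\epsilon+o(1)}+tW^{-a+\epsilon+o(1)}.$$
For $t=\lfloor W^{a-2\epsilon}\rfloor$, this is $o(1)$, and $tL\le W/d$ holds. Since $W=\lambda^{1-o(1)}$, letting $B\to\infty$ and $R_0\to R$ proves the lower bound.

For the upper bounds, the adversary queries the fair-coin model. For a fixed key, the response distribution $P$ is a hidden Markov model. Write $M(s,x,s')$ for the probability that state $s$ outputs token $x$ and moves to $s'$.

**A collision attack, for any degree.** Fix $\epsilon>0$, and now let $\ell=\lceil(1+\epsilon)\log\lambda/(1-R)\rceil$. Divide the response into $\lfloor n/\ell\rfloor$ windows $Z_j$ of length $\ell$, with starting states $S_j$. The Markov property gives
$$Rn\ge\sum_jH(Z_j\mid S_j)\ge\sum_j\big(H(Z_j)-\log\lambda\big).$$
Some window therefore has entropy at most $(1-2\eta)\ell$, for a constant $\eta=\eta(R,\epsilon)>0$. By Markov's inequality, its values of probability at least $2^{-(1-\eta)\ell}$ have total mass at least $\eta$. There are at most $2^{(1-\eta)\ell}$ such values.

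Draw $t=\lceil2^{(1/2-\eta/4)\ell}\rceil$ responses, and accept if two agree on some window. By the birthday bound, this happens with probability $1-o(1)$ under $P$. Under $U$, its probability is at most $nt^22^{-\ell}=o(1)$. Letting $\epsilon\to0$ gives
$$\alpha^*(R)\le\frac1{2(1-R)}.$$

**A counting attack.** We use the following test. Let $\mathcal A$ be a fixed family of sets. Suppose that, with probability at least $0.9$ over the key, some $A\in\mathcal A$ has $P(A)\ge U(A)+c$. Accept if some $A\in\mathcal A$ has empirical frequency at least $U(A)+c/2$. Hoeffding's inequality and a union bound show that
$$T=O\big(c^{-2}\log(2|\mathcal A|)\big).\tag{4}$$

**Lemma 7.** *Fix $c>0$. If $\mathrm{TV}(P,U)\ge2c$ with probability at least $0.9$ over the key, then $T=O(\lambda\Delta\log(n\lambda))$.*

*Proof.* Round every initial probability and every $M(s,x,s')$ up to a multiple of $c/(8n\lambda)$. The rounded weights define a function $\widetilde P\ge P$ of total mass at most $(1+c/(4n))^{n+1}\le1+c$. There are $\exp(O(\lambda\Delta\log(n\lambda)))$ possible such functions. The set $A=\{\widetilde P>2^{-n}\}$ satisfies
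$$P(A)-U(A)\ge\widetilde P(A)-U(A)-c\ge\mathrm{TV}(P,U)-c.$$
Now apply (4). ∎

If the diversity is at most $R$ and $R<R'<1$, Markov's inequality gives
$$P\{x:P(x)\ge2^{-R'n}\}\ge1-R/R'.\tag{5}$$
This set has uniform measure $o(1)$, so Lemma 7 yields $\alpha(R)\le1$. Together with the collision attack and the construction, this proves the theorem. ∎

### B.5 Proof of Theorem 5

**Part 1.** The two error probabilities sum to at least $\mathbb E[1-\mathrm{TV}(P,U)]$. Hence $\mathrm{TV}(P,U)\ge1/2$ with probability at least $0.9$, and Lemma 7 applies.

**The nondeterministic construction.** Identify signs with bits and take $\rho=1$. Fix $r\in(0,1)$ and let $b=\lceil rw\rceil$. The output consists of blocks $u_j\in\mathbb F_2^w$, truncated to total length $n$. The first three blocks are uniform. For $j\ge4$, let $u_j=(x_j,z_j)$, where $x_j\in\mathbb F_2^{w-b}$ is fresh and uniform, and
$$z_j=F_j(u_{j-3},u_{j-2})+G_j(u_{j-1},x_j).\tag{6}$$
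The key consists of independent random functions $F_j,G_j$ with values in $\mathbb F_2^b$.

While emitting $u_j$, the automaton stores its position and the triple
$$\big(u_j,\ F_{j+1}(u_{j-2},u_{j-1}),\ F_{j+2}(u_{j-1},u_j)\big),$$
with undefined entries set to zero. On the last transition of the block, it chooses all the fresh bits of $u_{j+1}$ at once. Together with the current state, these determine the next triple. Thus $n2^{w+2b}+1$ states suffice. We take the largest $w$ for which this is at most $\lambda$.

We have $|\mathcal C|\le2^{(1-r+o(1))n}$. The scheme is therefore robust, and it has diversity at most $R$ whenever $r>1-R$.

To bound the advantage, expose the $t$ strings one block index at a time. By a hybrid argument, it suffices to bound the expected error at index $j$ when all earlier blocks are independent and uniform. The functions $F_j,G_j$ are independent of those blocks.

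Each string defines an edge between its argument to $F_j$ and its argument to $G_j$. These are $t$ independent uniform edges in a bipartite multigraph whose sides have sizes $N_1=2^{2w}$ and $N_2=2^{2w-b}$. If this graph is a forest, the $t$ values in (6) are independent and uniform. Indeed, an edge at a leaf contains a table entry used by no other edge, and we can remove that edge and induct.

The expected number of cycles of length $2k$, including $k=1$, is at most $(t^2/(N_1N_2))^k$. A cycle therefore exists with probability at most $2t^2/(N_1N_2)$. Summing over $j$ gives
$$\operatorname{Adv}(t)\le2nt^22^{b-4w}.$$
The exponent is thus at least $(2-r/2)/(1+2r)$. Letting $r\to0$ proves the nondeterministic claim of Part 2. Letting $r$ decrease to $1-R$ proves the lower bound of Part 3.

**The deterministic construction.** Take $u_1$ uniform, and for $j\ge2$ replace (6) by
$$z_j=F_j(u_{j-1})+G_j(x_j).$$
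Choose the fresh bits as they are emitted. The state holds the position, the emitted prefix of $u_j$, and $F_j(u_{j-1})$. This automaton is deterministic and has at most $n2^{w+b}+1$ states. The same argument gives robustness and $\operatorname{Adv}(t)\le2nt^22^{b-2w}$. The exponent is at least $(1-r/2)/(1+r)$, which tends to $1$ as $r\to0$.

**The upper bound of Part 3.** Choose $R'\in(R,1)$ and $\eta\in(0,1)$ with
$$\frac{2\eta}{2-\eta}<1-R'.\tag{7}$$
We dominate $P$ by a function with small total mass and a description of $\lambda^{2-\eta+o(1)}$ bits.

Call a triple $(s,x,s')$ *heavy* if $M(s,x,s')>\lambda^{\eta-1}$, and *light* otherwise. There are at most $\lambda^{2-\eta}$ heavy triples. Let $\ell=\lfloor(2-\eta)\log\lambda\rfloor$.

Cut each path at some of its light steps, as follows. Set $i_0=0$ and regard step $n+1$ as light. Let $i_{k+1}$ be the last light step in $(i_k,i_k+\ell]$ if there is one, and the first light step after $i_k$ otherwise. Stop at $n+1$.

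Since $i_{k+2}>i_k+\ell$, there are at most $K=\lfloor2n/\ell\rfloor+1$ pieces strictly between consecutive cuts. Each piece either has length less than $\ell$ or uses only heavy triples.

For a word $z$, let $Q(z)$ be the probability of emitting $z$ from a uniform starting state. When $|z|\ge\ell$, count only paths made of heavy triples. For each length, $Q$ has total mass at most $1$. Round $Q$ up to a function $\widetilde Q$ as follows:

- for $|z|<\ell$, round $Q(z)$ up to a multiple of $2^{-\ell}$;
- for longer words, round each heavy weight up to a multiple of $1/(2n\lambda)$.

Then $\widetilde Q$ has mass at most $3$ for each length up to $n$, and it has a description of $\lambda^{2-\eta+o(1)}$ bits.

Bound the initial probability by $1$ and the weight of each cut step by $\lambda^{\eta-1}$. Summing freely over the starting state of each piece gives
$$P(x)\le\widetilde P(x):=\lambda^{1+\eta K}\sum_{\substack{D\subseteq[n]\\|D|<K}}\ \prod_{\text{pieces }z\text{ of }x\text{ cut at }D}\widetilde Q(z).$$
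Since $K=o(n)$, there are $2^{o(n)}$ sets $D$. Summing over the pieces and the cut symbols, we get
$$\sum_x\widetilde P(x)\le2^{o(n)}\,6^K\lambda^{1+\eta K}=2^{(2\eta/(2-\eta)+o(1))n}.$$

By (7), the set $A=\{\widetilde P\ge2^{-R'n}\}$ has uniform measure $o(1)$. By (5), it has $P(A)\ge1-R/R'$. Since $A$ is determined by $\widetilde Q$, the test (4) gives $T\le\lambda^{2-\eta+o(1)}$. Finally, let $R'\to R$ and $\eta\to2(1-R)/(3-R)$ to obtain $\alpha^*(R)\le4/(3-R)$. ∎
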